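\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow[n\to\infty]{\text{distr.}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Central limit theorem for random graph Laplacians]{A short proof of the central limit theorem for random graph Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
At a fixed point, a graph Laplacian built from $n$ random points at scale $\epsilon$ has asymptotically Gaussian fluctuations. The existing proofs separate the test function into a linear part and a remainder, estimate second and fourth moments, and invoke Lyapunov's theorem. We show that one application of dominated convergence and one of the Cauchy--Schwarz inequality suffice. The argument works in every dimension and at boundary points, under weaker assumptions on the kernel and the function. It gives the central limit theorems of Akwei \emph{et al.}\ for general kernels and, with some necessary corrections to the statement, their theorem on the choice of $\epsilon$ for an interval.
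\tableofcontents
\end{abstract}

\maketitle

\section{Introduction}

The Laplacian eigenmaps of Belkin and Niyogi~\cite{BN03} represent a data set by a few eigenvectors of a graph Laplacian. Their use has prompted many studies of how well such a matrix, built from a random sample, imitates a differential operator; see \cite{GK06,BN08,AAB24,ART25,BP26} and the references there. The error has a deterministic part, caused by averaging at a positive scale $\epsilon$, and a random part, caused by having only $n$ points. A good choice of $\epsilon$ balances the two.

This note concerns the random part. Akwei \emph{et al.}~\cite[Theorem~7.1]{AAB24} prove that on the line it is asymptotically normal, of size $(n\epsilon^3)^{-1/2}$, for a wide class of kernels and sampling densities. They state a version on $\R^d$ as their Theorem~7.3. Their Theorem~4.6 treats the indicator kernel on $[-1,1]$, and combines the limit theorem with an estimate of the deterministic error in order to select $\epsilon$.

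Our aim is a simpler proof of these results. The observation behind it is that, in the variable $t=(x-p)/\epsilon$, each term of the graph Laplacian at $p$ is a difference quotient multiplied by the kernel. These products converge pointwise and lie under one square integrable function, so dominated convergence can be applied directly to the characteristic function. There is then no Taylor remainder to remove, no fourth moment to bound, and no separate case for zero variance. Nor is a central limit theorem for triangular arrays needed.

Section~\ref{sec:framework} fixes notation and describes the earlier proofs. The new proof is that of Theorem~\ref{thm:main}, and Corollary~\ref{cor:source} checks that it contains Theorems~7.1 and~7.3 of~\cite{AAB24}. Section~\ref{sec:interval} applies it to the interval.

\section{Framework}\label{sec:framework}

\subsection{Random and averaging Laplacians}

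Let $X,X_1,X_2,\dotsc$ be i.i.d.\ points of $\R^d$ with density $g$, and fix $p\in\R^d$. The kernel $K$ and the function $f$ are real valued Borel functions on $\R^d$. We write $Z$ for a standard normal random variable.

\begin{df}
The random graph Laplacian and the averaging Laplacian at scale $\epsilon>0$ are
\begin{equation*}
D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)\bigl(f(X_j)-f(p)\bigr),
\qquad D_\epsilon f(p)=\E D_{\epsilon,n}f(p).
\end{equation*}
Their normalized difference is
\begin{equation*}
Z_n=\sqrt{n\epsilon^{d+2}}\,\bigl(D_{\epsilon,n}f(p)-D_\epsilon f(p)\bigr).
\end{equation*}
\end{df}

\subsection{The main question and some known proofs}

The question is whether $Z_n$ has a normal limit when $\epsilon=\epsilon(n)\to0$ and $n\epsilon^d\to\infty$. Gin\'e and Koltchinskii~\cite[Proposition~4.1]{GK06} obtained such a limit for the Gaussian kernel on a compact manifold, with $f\in C^3$ and $n\epsilon^{d+4}\to0$. General kernels are treated in~\cite[Theorem~7.1]{AAB24} for $d=1$, and by Akwei, Rogers and Teplyaev~\cite[Theorem~2.1]{ART25} for all $d$. These are the closest results that we know, and their proofs share four steps.
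\begin{enumerate}
\item Replace $f$ by its linear part, showing that the Taylor remainder is negligible.
\item Find the limiting variance for the linear part, which includes showing that the mean of a summand is negligible.
\item Bound a higher moment of a centered summand.
\item Apply Lyapunov's central limit theorem.
\end{enumerate}
Step~(1) uses second derivatives of $f$, and step~(3) is why \cite{AAB24,ART25} assume that integrals of $K^4$ are finite. The proof below consists of the work in step~(2) alone, performed on a different integrand. It gives no rate of convergence; for quantitative normal approximation of kernel smoothers on manifolds, see Bae and Polonik~\cite{BP26}.

The tools are classical. Rescaling around $p$ is standard in kernel density estimation~\cite{Par62} and in the theory of local empirical processes~\cite{EM97}, whose connection with graph Laplacians is pointed out in~\cite{GK06}. Subtracting the linear term from $e^{iu}$ is the device used in textbook proofs of the central limit theorem and in the study of infinitely divisible laws~\cite[Sections~27 and~28]{Bil95}. Our contribution is to combine them so that steps (1), (3) and (4) disappear.

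\subsection{Elementary facts}

For real $u$, the function $\psi(u)=e^{iu}-1-iu$ satisfies
\begin{equation}\label{eq:psi}
|\psi(u)|\leq\tfrac12u^2,\qquad \psi(u)=-\tfrac12u^2+O(|u|^3).
\end{equation}
If $c_n\to c$ in $\mathbb{C}$, then $(1+c_n/n)^n\to e^c$. Finally, L\'evy's continuity theorem~\cite[Section~26]{Bil95} says that $W_n\to W$ in distribution if and only if $\E e^{i\theta W_n}\to\E e^{i\theta W}$ for every real $\theta$.

\section{Random sampling from a density on $\R^d$}\label{sec:main}

\subsection{The central limit theorem}

\begin{thm}\label{thm:main}
Assume the following.
\begin{itemize}
\item The density $g$ is bounded, and $\gamma(t)=\lim_{\epsilon\downarrow0}g(p+\epsilon t)$ exists for almost every $t$. (If $g$ is continuous at $p$, then $\gamma\equiv g(p)$.)
\item The function $f$ is differentiable at $p$, and for some $k\geq1$ and $C>0$,
\begin{equation}\label{eq:hyp}
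\begin{gathered}
|f(p+y)-f(p)|\leq C(|y|+|y|^k)\quad\text{for all }y\in\R^d,\\
(|t|+|t|^k)K(t)\in L^2(\R^d).
\end{gathered}
\end{equation}
\end{itemize}
If $\epsilon=\epsilon(n)\to0$ and $n\epsilon^d\to\infty$, then
\begin{equation*}
Z_n\dto sZ,\qquad s^2=\int_{\R^d}K(-t)^2\bigl(\nabla f(p)\cdot t\bigr)^2\gamma(t)\,dt.
\end{equation*}
\end{thm}

\begin{proof}
We may assume $\epsilon\leq1$. Put $m=n\epsilon^d$, $g_n(t)=g(p+\epsilon t)$ and
\begin{equation*}
h_n(t)=K(-t)\,\frac{f(p+\epsilon t)-f(p)}{\epsilon}.
\end{equation*}
Then $h_n(t)\to h(t):=K(-t)\nabla f(p)\cdot t$ for every $t$, and $|h_n|\leq H$, where $H(t)=C(|t|+|t|^k)|K(-t)|$ is in $L^2$. The variable $Z_n$ is a sum of $n$ independent copies of $Y-a$, where
\begin{equation*}
Y=h_n(T)/\sqrt m,\qquad a=\E Y,
\end{equation*}
and $T=(X-p)/\epsilon$ has density $\epsilon^dg_n$. By~\eqref{eq:psi} and dominated convergence, with majorant $\frac12\|g\|_\infty H^2$,
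\begin{equation}\label{eq:dct}
n\,\E\psi(Y)=\int m\,\psi\Bigl(\frac{h_n}{\sqrt m}\Bigr)g_n\,dt\longrightarrow-\frac12\int h^2\gamma\,dt=-\frac{s^2}2.
\end{equation}
Since $\|\epsilon^{d/2}g_n\|_2=\|g\|_2\leq\|g\|_\infty^{1/2}$, the Cauchy--Schwarz inequality gives, for any $R>0$,
\begin{equation}\label{eq:mean}
\sqrt n\,|a|\leq\epsilon^{d/2}\int Hg_n\,dt
\leq\epsilon^{d/2}\|g\|_\infty\int_{|t|\leq R}H\,dt+\|g\|_2\,\bigl\|H\one_{\{|t|>R\}}\bigr\|_2.
\end{equation}
Letting $n\to\infty$ and then $R\to\infty$ shows that $\sqrt n\,a\to0$, so $n\psi(a)\to0$. Now $\E e^{iY}-e^{ia}=\E\psi(Y)-\psi(a)$, and therefore
\begin{equation}\label{eq:cf}
\E e^{iZ_n}=\Bigl(1+e^{-ia}\bigl(\E\psi(Y)-\psi(a)\bigr)\Bigr)^n\longrightarrow e^{-s^2/2}.
\end{equation}
Applied to $\theta f$ in place of $f$, this reads $\E e^{i\theta Z_n}\to e^{-\theta^2s^2/2}$. L\'evy's continuity theorem finishes the proof.
\end{proof}

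\subsection{Comparison of hypotheses}

Cases (a) and (b) below are Theorems~7.1 and~7.3 of~\cite{AAB24}; the latter has the further assumption $n\epsilon^{d+4}\to0$, which we do not need. Case~(c) is \cite[Theorem~2.1]{ART25}, where we have made explicit the bound on second derivatives used in its proof.

\begin{cor}\label{cor:source}
Let $g$ be bounded and continuous at $p$, and let $\epsilon\to0$ with $n\epsilon^d\to\infty$. Suppose one of the following holds.
\begin{itemize}
\item[(a)] $d=1$, $f\in W^{2,\infty}(\R)$, $K\in L^1(\R)$ and $\int(t^4+t^2)(K^4+K^2)\,dt<\infty$.
\item[(b)] $f$ has bounded third derivatives, $K$ is locally bounded, and $K(t)=O(|t|^{-d-4})$ as $|t|\to\infty$.
\item[(c)] $f\in C^2$ has bounded second derivatives and $\int(|t|^4+|t|)(K^4+|K|)\,dt<\infty$.
\end{itemize}
Then $Z_n\to sZ$ in distribution, with
\begin{equation*}
s^2=g(p)\sum_{i,j=1}^d\partial_if(p)\,\partial_jf(p)\int K(-t)^2t_it_j\,dt.
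\end{equation*}
For $d=1$ this is $s^2=f'(p)^2g(p)\int K(t)^2t^2\,dt$.
\end{cor}

\begin{proof}
In (a), $f$ is continuously differentiable and Lipschitz, and $tK\in L^2$, so \eqref{eq:hyp} holds with $k=1$. In (b) take $k=3$: the bound on $f$ follows from Taylor's formula, and $(|t|+|t|^3)K$ is locally bounded and $O(|t|^{-d-1})$. In (c) take $k=2$, and use $K^2\leq K^4+|K|$ and $(|t|+|t|^2)^2\leq4(|t|^4+|t|)$.
\end{proof}

\begin{rem}
Of the conditions on $K$ in {\rm(a)}, only $\int t^2K^2\,dt<\infty$ was used, and this is the integral that appears in $s^2$. For example, the singular kernel $K(t)=|t|^{-\beta}\one_{\{0<|t|\leq1\}}$ satisfies {\rm(a)} when $\beta<\frac34$, whereas Theorem~\ref{thm:main} allows every $\beta<\frac32$.
\end{rem}

The same computation shows that the condition on $\epsilon$ cannot be relaxed. When $n\epsilon^d$ stays bounded one is in the familiar Poisson regime for local samples; see, for example,~\cite{DIK06}.

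\begin{pr}
Let $g$, $f$ and $K$ be as in Theorem~\ref{thm:main}, with $s>0$, and let $\epsilon\to0$. If $Z_n\to sZ$ in distribution, then $n\epsilon^d\to\infty$.
\end{pr}

\begin{proof}
Otherwise $m\to\lambda\in[0,\infty)$ along a subsequence. Neither \eqref{eq:mean} nor the majorant in~\eqref{eq:dct} involves $m$. The integrand in~\eqref{eq:dct} now tends to $\lambda\psi(h/\sqrt\lambda)\gamma$ if $\lambda>0$, and to $0$ if $\lambda=0$, because $|\psi(u)|\leq2|u|$. By the identity in~\eqref{eq:cf}, $|\E e^{iZ_n}|$ tends to $\exp\bigl(-\int\lambda(1-\cos(h/\sqrt\lambda))\gamma\,dt\bigr)$ or to $1$, respectively. Both exceed $e^{-s^2/2}$, since $1-\cos u<\frac12u^2$ for $u\neq0$.
\end{proof}

\section{Random sampling from $[-1,1]$}\label{sec:interval}

Now let the $X_j$ be uniform on $[-1,1]$. Let $f\in C^2[-1,1]$ satisfy $f'(-1)=f'(1)=0$, with $f''$ H\"older continuous of exponent $\alpha\in(0,1]$. Fix $x\in[-1,1]$. All estimates in this section are for small $\epsilon$, with constants that may depend on $f$ and $x$ but not on $n$.

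\subsection{Convergence and the choice of $\epsilon$}

Theorem~4.6 of~\cite{AAB24} concerns
\begin{equation*}
A=\epsilon^{-2}L_{\epsilon,n}f(x),\qquad
L_{\epsilon,n}f(x)=\frac1{n\epsilon}\sum_{j:\,|X_j-x|\leq\epsilon}\bigl(f(X_j)-f(x)\bigr).
\end{equation*}
Set $\kappa=1$ if $|x|<1$ and $\kappa=\frac12$ if $|x|=1$. The quantities
\begin{equation*}
b_\epsilon=\E A-\frac\kappa6f''(x),\qquad\sigma_\epsilon=\sqrt{n\epsilon^3\Var A}
\end{equation*}
do not depend on $n$. The three parts of the next theorem correspond to the three assertions of~\cite[Theorem~4.6]{AAB24}. Remark~\ref{rem:corrections} shows that the changes we have made to those assertions are needed.

\begin{thm}\label{thm:interval}
We have $b_\epsilon=O(\epsilon^\alpha)$ and $\sigma_\epsilon=\frac1{\sqrt3}|f'(x)|+O(\epsilon)$. Moreover:
\begin{itemize}
\item[(i)] For fixed $\epsilon>0$,
\begin{equation*}
\sqrt{n\epsilon^3}\Bigl(A-\frac\kappa6f''(x)-b_\epsilon\Bigr)\dto\sigma_\epsilon Z.
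\end{equation*}
\item[(ii)] If $\epsilon\to0$ and $n\epsilon\to\infty$, the same expression converges in distribution to $\frac1{\sqrt3}|f'(x)|Z$. The term $b_\epsilon$ can be omitted exactly when $\sqrt{n\epsilon^3}\,b_\epsilon\to0$, and in particular when $n\epsilon^{3+2\alpha}\to0$.
\item[(iii)] $\E\bigl|A-\frac\kappa6f''(x)\bigr|=O\bigl(\epsilon^\alpha+(n\epsilon^3)^{-1/2}\bigr)$. The two terms balance at $\epsilon\asymp n^{-\frac1{3+2\alpha}}$, where the bound is $O\bigl(n^{-\frac\alpha{3+2\alpha}}\bigr)$.
\end{itemize}
\end{thm}

\begin{proof}
For small $\epsilon$, the set $I=\{t\in[-1,1]:|x+\epsilon t|\leq1\}$ is $[-1,1]$ if $|x|<1$, and is $[0,1]$ or $[-1,0]$ at an endpoint, where $f'(x)=0$. In all cases $\int_If'(x)t\,dt=0$ and $\int_It^2\,dt=\frac{2\kappa}3$. Uniformly on $I$,
\begin{equation*}
q(t):=\frac{f(x+\epsilon t)-f(x)}\epsilon=f'(x)t+\frac\epsilon2f''(x)t^2+O(\epsilon^{1+\alpha}).
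\end{equation*}
We have $A=\frac1{n\epsilon^2}\sum_j(q\one_I)(T_j)$, where $T_j=(X_j-x)/\epsilon$ has density $\frac\epsilon2$ on $I$. Hence
\begin{align*}
\E A&=\frac1{2\epsilon}\int_Iq\,dt=\frac\kappa6f''(x)+O(\epsilon^\alpha),\\
\sigma_\epsilon^2&=\frac12\int_Iq^2\,dt-\frac\epsilon4\Bigl(\int_Iq\,dt\Bigr)^2=\frac13f'(x)^2+O\bigl(|f'(x)|\epsilon+\epsilon^2\bigr).
\end{align*}
These are the estimates for $b_\epsilon$ and $\sigma_\epsilon$. Part~(i) is the classical central limit theorem for a fixed bounded i.i.d.\ sequence, and the expectation in~(iii) is at most $|b_\epsilon|+\sigma_\epsilon(n\epsilon^3)^{-1/2}$.

For (ii), extend $f$ by constants to a Lipschitz $C^1$ function on $\R$. Then $A=D_{\epsilon,n}f(x)$ with $K=\one_{[-1,1]}$ and $g=\frac12\one_{[-1,1]}$. Theorem~\ref{thm:main} applies with $k=1$ and $s^2=\frac12\int_If'(x)^2t^2\,dt=\frac13f'(x)^2$. Adding constants to a sequence that converges in distribution preserves its limit if and only if the constants tend to zero, which gives the statement about $b_\epsilon$.
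\end{proof}

\begin{rem}\label{rem:corrections}
The function $f(y)=y^4-2y^2$ shows why Theorem~\ref{thm:interval} must differ from the printed form of \cite[Theorem~4.6]{AAB24} in three places.
\begin{itemize}
\item The printed centering is $\frac16f''(x)$ also at the endpoints. But $f''(1)=8$, and at $x=1$ part {\rm(iii)} gives the limit $\frac1{12}f''(1)$.
\item The printed form of $\sigma_\epsilon$ is $\frac1{\sqrt3}|f'(x)|(1+O(\epsilon))$. This agrees with ours when $f'(x)\neq0$, but at $x=0$ we have $f'(0)=0$ and $\sigma_\epsilon>0$.
\item The printed form of {\rm(ii)} omits $b_\epsilon$ whenever $\epsilon\to0$ and $n\epsilon^3\to\infty$. At $x=0$ we have $b_\epsilon=\epsilon^2/5$, so $\epsilon=n^{-1/8}$ gives $\sqrt{n\epsilon^3}\,b_\epsilon=n^{1/16}/5\to\infty$.
\end{itemize}
The condition $n\epsilon^{3+2\alpha}\to0$ already appears in~\cite[Corollary~2.12]{ART25}.
\end{rem}

\subsection{Normalizing by the number of neighbors}

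The factor $\kappa$ goes away if we divide by $N=\#\{j\leq n:|X_j-x|\leq\epsilon\}$ instead of $n\epsilon$, as is done for interior points in~\cite[Corollary~4.7]{AAB24}. Put $\rho=N/(n\epsilon)$ and $\tilde A=A/\rho$, with $\tilde A=0$ when $N=0$.

\begin{cor}
At every $x\in[-1,1]$ and for small $\epsilon$, Theorem~\ref{thm:interval} holds with $A$, $\frac\kappa6f''(x)$ and $b_\epsilon$ replaced by $\tilde A$, $\frac16f''(x)$ and $b_\epsilon/\kappa$, and with $\sigma_\epsilon$ replaced by some $\tilde\sigma_\epsilon=\frac1{\sqrt3}|f'(x)|+O(\epsilon)$.
\end{cor}

\begin{proof}
The count $N$ is binomial with parameters $n$ and $\kappa\epsilon$, so $\E(\rho-\kappa)^2\leq(n\epsilon)^{-1}$. Let $\mu=\E A/\kappa=\frac16f''(x)+b_\epsilon/\kappa$ and $W=\sqrt{n\epsilon^3}(A-\mu\rho)$. Then $\sqrt{n\epsilon^3}(\tilde A-\mu)=W/\rho$ when $\rho>0$, and
\begin{equation*}
\E\bigl(W-\sqrt{n\epsilon^3}(A-\E A)\bigr)^2=\mu^2n\epsilon^3\,\E(\rho-\kappa)^2\leq\mu^2\epsilon^2.
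\end{equation*}
For fixed $\epsilon$, $W$ is a normalized sum of bounded centered i.i.d.\ variables, and its standard deviation is $\sigma_\epsilon+O(\epsilon)$. In the regime of (ii), $W$ has the limit found there. In both cases $\rho\to\kappa$ in probability, and $f'(x)/\kappa=f'(x)$, so (i) and (ii) follow from Slutsky's lemma.

For (iii), note that $|\tilde A-\mu|=O(\epsilon^{-1})$ for every sample, since $f$ is Lipschitz. Markov's inequality gives $\mathbb{P}(\rho<\kappa/2)\leq\frac2\kappa(n\epsilon)^{-1/2}$, and so
\begin{equation*}
\E|\tilde A-\mu|\leq\frac{2\,\E|W|}{\kappa\sqrt{n\epsilon^3}}+O(\epsilon^{-1})\,\mathbb{P}(\rho<\kappa/2)=O\bigl((n\epsilon^3)^{-1/2}\bigr).\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{AAB$^+$24}

\bibitem[AAB$^+$24]{AAB24}
B.~Akwei, B.~Atkins, R.~Bailey, A.~Dalal, N.~Dinin, J.~Kerby-White, T.~McGuinness, T.~Patricks, L.~Rogers, G.~Romanelli, Y.~Su, and A.~Teplyaev.
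\newblock Convergence, optimization and stability of singular eigenmaps.
\newblock {\em Preprint arXiv:2406.19510}, 2024.

\bibitem[ART25]{ART25}
B.~Akwei, L.~Rogers, and A.~Teplyaev.
\newblock Distributional convergence of the empirical {L}aplacians with integral kernels on domains with boundaries.
\newblock {\em Preprint arXiv:2503.05633}, 2025.

\bibitem[Bil95]{Bil95}
P.~Billingsley.
\newblock {\em Probability and measure}.
\newblock John Wiley \& Sons, third edition, 1995.

\bibitem[BN03]{BN03}
M.~Belkin and P.~Niyogi.
\newblock Laplacian eigenmaps for dimensionality reduction and data representation.
\newblock {\em Neural Computation}, 15(6):1373--1396, 2003.

\bibitem[BN08]{BN08}
M.~Belkin and P.~Niyogi.
\newblock Towards a theoretical foundation for {L}aplacian-based manifold methods.
\newblock {\em J. Comput. System Sci.}, 74(8):1289--1308, 2008.

\bibitem[BP26]{BP26}
E.~Bae and W.~Polonik.
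\newblock Kernel smoothing on manifolds.
\newblock {\em Preprint arXiv:2601.16777}, 2026.

\bibitem[DIK06]{DIK06}
A.~Dabrowski, G.~Ivanoff, and R.~Kulik.
\newblock Poisson limits for empirical point processes.
\newblock {\em Preprint arXiv:math/0605400}, 2006.

\bibitem[EM97]{EM97}
U.~Einmahl and D.~M. Mason.
\newblock Gaussian approximation of local empirical processes indexed by functions.
\newblock {\em Probab. Theory Related Fields}, 107:283--311, 1997.

\bibitem[GK06]{GK06}
E.~Gin\'e and V.~Koltchinskii.
\newblock Empirical graph {L}aplacian approximation of {L}aplace--{B}eltrami operators: large sample results.
\newblock In {\em High Dimensional Probability}, volume~51 of {\em IMS Lecture Notes Monogr. Ser.}, pages 238--259, 2006.

\bibitem[Par62]{Par62}
E.~Parzen.
\newblock On estimation of a probability density function and mode.
\newblock {\em Ann. Math. Statist.}, 33(3):1065--1076, 1962.

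\end{thebibliography}

\end{document}
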